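# Active Learning for Degenerate Smooth Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Friedman showed that smooth hypothesis classes with finitely many parameters are actively learnable at an exponential rate, and suggested that his non-degeneracy and transversality assumptions are unnecessary. We show that neither can be removed, and we find the exact cost of removing the first. Consider noise-free learning of a transversal class with $m$ parameters, under a known positive continuous density on a compact domain in $\mathbb R^n$, $n\ge2$, with decision boundaries in the interior of the domain. Let $q=\min(m,n-1)$. For $C^k$ classes the true (target-dependent) sample complexity is $o(\epsilon^{-q/(q+k)})$, and every function of this order is exceeded on some class along a sequence $\epsilon\to0$. Some $C^\infty$ classes are not learnable at an exponential rate. For Gevrey classes of order $\sigma$ the complexity is $O(\log(1/\epsilon)^{\max(1,\,q(\sigma-1))})$, and this exponent is also optimal. Thus a logarithmic number of labels is guaranteed exactly when $\sigma\le1+1/q$.

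## 1 Introduction

An active learner chooses which examples to have labeled, and can sometimes reach error $\epsilon$ with about $\log(1/\epsilon)$ labels. Balcan, Hanneke and Wortman [BHW08] showed that such savings are common when constants may depend on the target, although they fail on certain tree-like classes.

Friedman [Fri09] proposed smoothness as the explanation. For a $C^1$ class with $m$ parameters and a positive continuous density, he bounded the limiting value of Hanneke's disagreement coefficient [Han07] by $2m^{3/2}$. Mahalanabis [Mah11] improved this to $O(m)$. Both results assume that the class is transversal, non-degenerate and clone free. Friedman regarded these conditions mainly as conveniences, and in particular wrote that non-degeneracy is "probably not required."

In this paper we determine how much of the theory survives without non-degeneracy. Assume transversality, a known positive continuous density, and decision boundaries in the interior of a compact domain in $\mathbb R^n$, $n\ge2$. With $q=\min(m,n-1)$, the number of labels needed for each fixed target is as follows.

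| Smoothness of the class | True sample complexity |
|---|---|
| $C^k$ | $o(\epsilon^{-q/(q+k)})$ |
| $C^\infty$ | $o(\epsilon^{-\beta})$ for every $\beta>0$ |
| Gevrey, $\sigma>1+1/q$ | $O(\log(1/\epsilon)^{q(\sigma-1)})$ |
| Gevrey, $1\le\sigma\le1+1/q$ | $O(\log(1/\epsilon))$ |

In the first two rows, every function of the stated order is a lower bound for some class, along a sequence $\epsilon\to0$. In the last two rows the exponent is optimal. The lower bounds hold for all algorithms. For $k=1$ the condition on the boundaries is not needed, so this case is Friedman's Euclidean setting with non-degeneracy removed. We also show that without transversality, learning can be arbitrarily slow.

Two earlier works are closest to ours. Our lower bound embeds the tree of [BHW08] in a smooth family, and the issue is how widely such a tree can branch. Wang [Wan11] studied the nonparametric class of all boundaries of smoothness $k$. He found the exponent $(n-1)/(n-1+k)$ for its disagreement coefficient, and a polylogarithmic bound when all derivatives are uniformly bounded. These results concern the coefficient rather than the optimal number of labels. For that class the minimax number of labels is about $\epsilon^{-(n-1)/k}$ [Kor99, CN08]. In a complementary direction, Sharma [Sha26] fixes the class to be halfspaces and varies the distribution.

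The intuition for our analysis comes from Sard's theorem [Sar42]. A parameter that moves the boundary to first order can be found by binary search. The other parameters may have to be found by trial, and smoothness limits the number of essentially different values they can take.

Section 2 gives the model and two general lemmas. Section 3 proves the lower bounds, Section 4 proves the matching upper bounds, and Section 5 concludes.

## 2 Active Learning

A problem consists of an instance space $X$, a distribution $D$, and a class $\mathcal C$ of subsets of $X$. Labels are given by a target $c^*\in\mathcal C$. We write $d(c,c')=P[c\Delta c']$, so that the error of $c$ is $d(c,c^*)$. For a family $Y$ of hypotheses, $DIS(Y)$ is the set of points on which two members of $Y$ disagree.

An algorithm $A(t,\delta)$ sees an infinite i.i.d. sequence from $D$, requests at most $t$ labels, and outputs a classifier. It may be randomized and may depend on $\mathcal C$ and $D$. By rejection sampling, it can request the label of a draw from any bounded density with respect to $D$.

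**Definition 1 ([BHW08])** *The* true sample complexity *$S(\epsilon,\delta,c^*)$ of an algorithm is the least $s\in[0,\infty]$ such that, for all $t>s$, its error is at most $\epsilon$ with probability at least $1-\delta$. A problem is* actively learnable at an exponential rate *if some algorithm has $S\le\gamma_{c^*}\,\mathrm{polylog}(1/(\epsilon\delta))$, with $\gamma_{c^*}$ finite for each target.*

Our lower bounds use the following *averaging principle*. Fix an algorithm and $\delta<1$, and choose the target at random. Suppose the probability of reaching error $\epsilon_j$ with $t_j$ labels is summable in $j$. Then for almost every target the conditional probability tends to zero, so $S(\epsilon_j,\delta,c^*)\ge t_j$ for all large $j$.

Our upper bounds use two lemmas, which are proved in the appendix. The first is a version of the aggregation theorem of [BHW08].

**Lemma 2** *Let $\mathcal C=\bigcup_{i\ge1}\mathcal C_i$. Suppose that for each $i$ and all small $\epsilon$, some algorithm using at most $N_i(\epsilon)$ labels has error at most $\epsilon$ with probability at least $3/4$ on every target in $\mathcal C_i$. Assume $N_i(\epsilon)\to\infty$ as $\epsilon\to0$. Then a single algorithm satisfies*
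$$S(9\epsilon,\delta,c^*)\le\gamma_iN_i(\epsilon)\log(1/\delta)$$
*for every $i$, every $c^*\in\mathcal C_i$, every $\delta<1/4$, and every sufficiently small power of two $\epsilon$. Here $\gamma_i$ is finite.*

The second selects a hypothesis from a list, by a variant of the halving method of Hegedüs [Heg95]. The *majority vote* of a list is the set of points contained in at least half of its members.

**Definition 3** *A finite list $V$ is* $(N,\eta,\epsilon)$-testable *if the following holds for every nonempty $W\subseteq V$, with majority vote $b$. There is a weight $w:X\to[0,1/\eta]$ with $\int w\,dD\le N$, such that the members $c\in W$ with $\int_{c\Delta b}w\,dD<1$ are pairwise within distance $2\epsilon$.*

**Lemma 4** *Fix an integer $a\ge1$, and let $N$ be sufficiently large in terms of $a$. Suppose $V$ is $(N,\eta,\epsilon)$-testable, with $0<\eta\le\epsilon\le1$ and $|V|\le N^a$. If some member of $V$ has error at most $\eta/N^2$, then $O_a(N)$ labels suffice to reach error $3\epsilon$ with probability at least $3/4$.*

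One weight is always available:
$$w(x)=\max\{1/d(c,b):\ c\in W,\ d(c,b)>\epsilon,\ x\in c\Delta b\},\tag{1}$$
where an empty maximum is zero. It satisfies $w\le1/\epsilon$ and $\int w\,dD\le|W|$. Also, $\int_{c\Delta b}w\,dD<1$ implies $d(c,b)\le\epsilon$. Hence every list $V$ is $(|V|,\epsilon,\epsilon)$-testable.

## 3 Degenerate Smooth Hypothesis Classes

Let $X\subset\mathbb R^n$ be compact with nonempty interior, and let $D$ have a positive continuous density on $X$. Let $H\subseteq\mathbb R^m$ be open. The hypotheses are
$$c(h)=\{x\in X\mid f(x,h)\le0\},\qquad h\in H,$$
where $f$ is defined on a neighborhood of $X\times H$. We consider the following conditions on $h$. A class satisfies a condition if all $h\in H$ do.

- *Transversality:* $\nabla_xf(x,h)\ne0$ at every zero of $f(\cdot,h)$ in $X$.
- *Non-degeneracy:* for every $dh\ne0$, some $x\in\partial c(h)$ has $\nabla_hf(x,h)\cdot dh\ne0$.
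- *Clone freeness:* no $h'\neq h$ in the closure of $H$ has $c(h')=c(h)$.
- *Interior boundaries:* $f(\cdot,h)$ has no zero on $\partial X$.

The first three are Friedman's, with transversality in the form used in his proof.

For $\sigma\ge1$, a function belongs to the *Gevrey class* $G^\sigma$ if on each compact set it satisfies $|\partial^\beta f|\le C^{|\beta|+1}\beta!^\sigma$ for some $C$ and all multi-indices $\beta$. Thus $G^1$ consists of the analytic functions. These classes are closed under products, derivatives and composition. The inverse and implicit function theorems hold within each of them [Kom79].

Throughout, $q=\min(m,n-1)$ and $L=\ln(1/\epsilon)$. The letter $C$ denotes a constant that may change from line to line.

### 3.1 The Lower Bound

We perturb a ball by a tower of ever smaller bumps. The parameter selects one site for each bump from among many candidates. Near an unselected site, the boundary reveals only that the site was not selected.

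**Theorem 5** *Let $n\ge2$ and $m\ge1$, and fix any $X$ and $D$ as above. Choose a smoothness class and a positive function $\phi$ in one of the following ways:*

1. *$C^k$ for an integer $k\ge1$, and $\phi(\epsilon)=o(\epsilon^{-q/(q+k)})$.*
2. *$C^\infty$, and $\phi(\epsilon)=o(\epsilon^{-\beta})$ for every $\beta>0$.*
3. *$G^\sigma$ for some $\sigma>1$, and $\phi(\epsilon)=o(L^{q(\sigma-1)})$.*

*Then there is an $f$ of this smoothness, with $H=(-1,1)^m$, which has the following properties. It is transversal and clone free, has interior boundaries, and is non-degenerate outside a Cantor set. For every algorithm and every $\delta\in(0,1)$, some target satisfies*
$$S(\epsilon,\delta,c^*)>\phi(\epsilon)$$
*along a sequence $\epsilon\to0$.*

Taking $\phi=e^{\sqrt L}$ in case 2 gives a $C^\infty$ class that is not actively learnable at an exponential rate. This already occurs for a one-parameter family of closed curves under the uniform distribution on a square.

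**Proof:** *The tree.* We use the sup norm on $\mathbb R^q$. Let $\rho_0=1$. The scales $\rho_j\le\rho_{j-1}/100$ will be chosen later. Each node $\nu$ has a center $z_\nu\in\mathbb R^q$, and the root has center $0$. The children of a node $\nu$ of depth $j-1$ are centered at the points of $z_\nu+10\rho_j\mathbb Z^q$ within distance $\rho_{j-1}/2$ of $z_\nu$. Their number satisfies
$$b_j\ge(\rho_{j-1}/(20\rho_j))^q.$$

By induction, distinct centers of depth $j$ are at least $10\rho_j$ apart. All descendants of a node of depth $j$ have centers within $0.51\rho_j$ of its center. An infinite path $\omega=(\omega_1,\omega_2,\dots)$ therefore has a limit point $z_\omega$. This point is within $\rho_j$ of $z_{\omega_j}$ and at least $9\rho_j$ from every other center of depth $j$. Write $h=(z,z')$ with $z\in\mathbb R^q$. The points $h_\omega=(z_\omega,0)$ form a Cantor set $E\subset H$.

*The bumps.* Let $\chi_j:\mathbb R^q\to[0,1]$ equal $1$ on the cube of radius $\rho_j$ and vanish outside the cube of radius $2\rho_j$. In cases 1 and 2 we rescale a fixed $C^\infty$ function. In case 3 we take a product of $q$ functions from Lemma 12 in the appendix. In the three cases, respectively, set
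$$a_j=2^{-j}\rho_j^k,\qquad a_j=2^{-j}\rho_j^j,\qquad a_j=2^{-j}\exp\big(-4q\sigma\rho_j^{-1/(\sigma-1)}\big).$$

Write $x=(u,v,y)\in\mathbb R^q\times\mathbb R^{n-1-q}\times\mathbb R$. Let $\psi(v)\in[0,1]$ be a fixed compactly supported function of the required smoothness that equals $1$ near $0$. Take $\psi=1$ if $q=n-1$. Define
$$g_1(u,v,h)=\psi(v)\sum_{j\ge1}a_j\sum_{\nu\text{ of depth }j}\chi_j(z-z_\nu)\,\chi_j(u-z_\nu).$$
The terms of depth $j$ have disjoint supports. Their derivatives of order $l$, including the factor $a_j$, are bounded in the three cases by
$$C_l2^{-j}\rho_j^{k-l},\qquad C_l2^{-j}\rho_j^{j-l},\qquad 2^{-j}C^l\,l!^\sigma.$$
Hence $g_1$ has the required smoothness for any choice of the scales.

*The class.* By Lemma 12, there is a function $\lambda(h)\in[0,1]$ of the required smoothness whose zero set is $E$. Choose nonzero bumps $\psi_0,\dots,\psi_m$ in the variables $(u,v)$, of the same smoothness and with values in $[0,1]$. We take their supports to be disjoint from each other and from $\{\|u\|_\infty\le1\}$. Put
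$$g=g_1+\lambda(h)\Big(\psi_0+\sum_{i=1}^m(2+h_i)\psi_i\Big),\qquad f(x,h)=|x|^2-R^2-g(u,v,h).$$
Here $|\cdot|$ is the Euclidean norm, and $R\ge2$ is a constant, independent of the scales, such that $g=0$ for $|(u,v)|\ge R/2$. Note that $0\le g\le4$ for $h\in\overline H$. After translating and dilating $X$, we may assume that it contains the ball of radius $2R$. The boundaries are then interior.

At a zero of $f$ with $y\ne0$ we have $\partial_yf\ne0$. At a zero with $y=0$ we have $|(u,v)|\ge R$, so $\nabla_xf=2x\ne0$. This proves transversality.

The set $c(h)$ determines the function $g(\cdot,\cdot,h)$, and hence the numbers $\lambda(h)$ and $\lambda(h)(2+h_i)$. These show whether $h\in E$. Off $E$ they determine $h$ and have injective differential. On $E$, the function $g_1$ determines the path. So the class is clone free, and it is non-degenerate off $E$.

*The hard targets.* For a node $\nu$ of depth $j$, reached by the path $\nu_1,\dots,\nu_j$, let
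$$g_\nu=\psi(v)\sum_{i\le j}a_i\chi_i(u-z_{\nu_i}),\qquad A_\nu=\{x:\ g_{\mathrm{parent}(\nu)}<|x|^2-R^2\le g_\nu\},$$
with $g_{\rm root}=0$. Along one path the sets $A_\nu$ are disjoint by definition. The sets belonging to $\nu$ and its descendants lie over the cube of radius $2\rho_j$ about $z_\nu$. Hence the sets of incomparable nodes are disjoint as well. Up to a null set,
$$c(h_\omega)=\{|x|\le R\}\cup\bigcup_jA_{\omega_j}.\tag{2}$$

Where $\psi(v)\chi_j(u-z_\nu)=1$, the set $A_\nu$ has thickness at least $a_j/(4R)$ in the $y$ direction. Therefore $P[A_\nu]\ge2\epsilon_j$, where
$$\epsilon_j=\kappa a_j\rho_j^q$$
and $\kappa>0$ does not depend on $j$ or on the scales.

Let $t_j=\lfloor b_j/j^2\rfloor-1$. As $\rho_j\to0$ with the earlier scales fixed, $t_j$ grows like $\rho_j^{-q}$. In each of the three cases, the hypothesis on $\phi$ gives $\phi(\epsilon_j)=o(\rho_j^{-q})$. We can thus choose the scales in turn so that $t_j>\max(j,\phi(\epsilon_j))$.

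*The learner.* Choose $\omega$ by taking a uniformly random child at each step. Condition on $\omega_{j-1}$, the unlabeled examples and the algorithm's randomness. Run the algorithm with budget $t_j$, answering its requests according to (2) truncated after depth $j-1$. These requests meet sets $A_\nu$ from the subtrees of at most $t_j$ children of $\omega_{j-1}$.

If $\omega_j$ is any other child, the true run almost surely coincides with this run. Targets passing through different children are at least $4\epsilon_j$ apart. So the output of this run can be $\epsilon_j$-accurate for at most one value of $\omega_j$. The success probability is at most $(t_j+1)/b_j\le j^{-2}$, and the averaging principle completes the proof. ■

### 3.2 Example: Removing Transversality

Without transversality there is no rate at all, even with the other two of Friedman's conditions in place. The class below has infinite VC dimension, which those conditions do not exclude.

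**Theorem 6** *Let $\sigma>1$ and let $\phi$ be any positive function. There is a non-degenerate, clone free $G^\sigma$ class with one parameter, under the uniform distribution on $[0,3]$, with the following property. For every algorithm and every $\delta\in(0,1)$, some target has $S(\epsilon,\delta,c^*)>\phi(\epsilon)$ along a sequence $\epsilon\to0$.*

**Proof:** Let $\epsilon_i=2^{-i}/12$, and choose integers $t_i>\max(i,\phi(\epsilon_i))$. Place disjoint open intervals $I_1,I_2,\dots$ in $(2,3)$, grouped so that group $i$ has $8t_i$ equal intervals of total length $2^{-i}$. By Lemma 12, take $\psi_j$ positive exactly on $I_j$, and $\psi_0$ positive exactly on $(-\infty,2)$. For $h\in(0,1)$ put
$$f(x,h)=\psi_0(x)(x-h)+\sum_{j\ge1}2^{-j}e^{-2^j\pi}\,\psi_j(x)\sin(2^j\pi h).$$
Since $(2^j\pi)^l\le e^{2^j\pi}l!$, we have $f\in G^\sigma$. The threshold at $x=h$ gives non-degeneracy and clone freeness.

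For uniform $h$, the labels of the intervals are independent fair signs. A fixed classifier with error at most $\epsilon_i$ errs on at most a quarter of group $i$. By Hoeffding's inequality, this has probability at most $e^{-t_i}$. Given the examples and its randomness, an algorithm with $t_i$ labels has at most $2^{t_i}$ possible outputs. Its success probability is thus at most $(2/e)^{t_i}$, and the averaging principle applies. ■

## 4 Matching Upper Bounds

We now show that Theorem 5 is sharp. Neither clone freeness nor finite VC dimension is needed.

**Theorem 7** *Assume the following:*

1. *$X\subset\mathbb R^n$ is compact with nonempty interior, and $n\ge2$.*
2. *$H$ is an open subset of $\mathbb R^m$, and $m\ge1$.*
3. *$D$ has a positive continuous density on $X$.*
4. *$f$ is transversal and has interior boundaries.*

*Then some algorithm has $S(\epsilon,\delta,c^*)\le N_{c^*}(\epsilon)\log(1/\delta)$ for $\delta<1/4$, where for every target, as $\epsilon\to0$:*

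*(a) $N_{c^*}(\epsilon)=o(\epsilon^{-q/(q+k)})$ if $f\in C^k$ for an integer $k\ge1$.*

*(b) $N_{c^*}(\epsilon)=o(\epsilon^{-\beta})$ for every $\beta>0$ if $f\in C^\infty$.*

*(c) $N_{c^*}(\epsilon)=O(L+L^{q(\sigma-1)})$ if $f\in G^\sigma$ for some $\sigma\ge1$.*

*For $k=1$, part (a) holds without the assumption of interior boundaries.*

### 4.1 Local Coordinates

Fix $h_0\in H$. By the implicit function theorem and compactness, there are a closed cube $K\subset H$ centered at $h_0$ and finitely many closed boxes with the following properties.

- All $c(h)$ with $h\in K$ agree outside the boxes.
- After permuting and reflecting coordinates, each box has the form $U_i\times I_i$, where $U_i\subset\mathbb R^{n-1}$ is a cube and $I_i$ is an interval.
- In this box, $f(u,y,h)\le0$ is equivalent to $y\le g(u,h)$. The function $g$ takes values in the interior of $I_i$, and is as smooth as $f$ on a neighborhood of $U_i\times K$.

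If the boundaries are interior, we take the boxes inside $X$. The density is then bounded above and below on them.

Let $U$ be the disjoint union of the $U_i$. For $h,h'\in K$,
$$d(c(h),c(h'))\le C\sup_{u\in U}|g(u,h)-g(u,h')|\le C|h-h'|.\tag{3}$$
The interiors of countably many such cubes cover $H$. By Lemma 2, it suffices to treat targets in the interior of a single cube $K$.

### 4.2 Finite Smoothness

The main step is to show that a few members of a family account for its region of disagreement, up to a constant factor and a small error. We identify parameters with their hypotheses.

**Lemma 8** *Under the assumptions of Theorem 7(a), every finite $Y\subset K$ has a subset $Y'$ with $|Y'|\le CM$ and*
$$P[DIS(Y)]\le C\,P[DIS(Y')]+o(M^{-k/q})$$
*as $M\to\infty$. The constant and the error term are uniform in $Y$.*

**Proof:** We work on each $U_i$ separately and take the union of the chosen subsets. Let $\xi$ be one of the variables $u,h$ that has dimension $q$, and let $\rho=M^{-1/q}$.

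*Interior boundaries.* Fix $\bar h\in Y$ and put $G(u,h)=g(u,h)-g(u,\bar h)$. Divide the range of $\xi$ into $O(M)$ cubes of side at most $\rho$. This divides $U_i\times K$ into $O(M)$ blocks $U'\times K'$. On each block, Taylor expansion of order $k$ in $\xi$ gives
$$G(u,h)=A(u)\cdot B(h)+o(\rho^k),$$
where $A$ and $B$ take values in $\mathbb R^J$, $J=\binom{k+q}{q}$. One of them lists the monomials and the other lists the coefficients. The error is uniform because the derivatives of order $k$ are uniformly continuous.

Among the vectors $B(h)$ with $h\in Y\cap K'$, choose a basis $B(h_1),B(h_2),\dots$ of their span that has maximal volume, as in Auerbach's lemma. By Cramer's rule, each of these vectors has coefficients in $[-1,1]$ in this basis. Hence, for $u\in U'$ and $h\in Y\cap K'$,
$$|G(u,h)|\le\sum_l|G(u,h_l)|+o(\rho^k).$$
Let $Y'$ consist of $\bar h$ and the points $h_l$ of all blocks. For every $u$, the oscillation of $g(u,\cdot)$ over $Y$ is at most $2J$ times its oscillation over $Y'$, plus $o(\rho^k)$. These oscillations are the lengths of the vertical sections of the two regions of disagreement. Integrating over $u$ proves the claim.

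*General boundaries, $k=1$.* A box may now extend outside $X$, so we approximate the upper and lower envelopes additively. We use Minty's change of variables, as in [MPW12].

For each $u$, choose $h\in Y$ maximizing $g(u,\cdot)$, and let $v=\nabla_\xi g(u,h)$. Use primes for the same quantities at a second point $u'$. Fix $\kappa>0$. By uniform continuity of the gradient, for all sufficiently large $T\ge1$,
$$\begin{aligned}g(u,h)-g(u,h')&\le g(u,h)-g(u,h')+g(u',h')-g(u',h)\\&\le(v-v')\cdot(\xi-\xi')+\kappa|\xi-\xi'|+T|\xi-\xi'|^2.\end{aligned}$$
The second line follows by expanding in $\xi$ about $(u,h)$ and about $(u',h')$.

Put $\pi=v+2T\xi$. If $|\pi-\pi'|\le\kappa$, the last expression is at most
$$2\kappa|\xi-\xi'|-T|\xi-\xi'|^2\le\kappa^2/T.$$
Take $T=\kappa M^{1/q}$ with $M$ large. The values of $\pi$ lie in a ball of radius $CT$ in $\mathbb R^q$, so $O(M)$ of them form a $\kappa$-net. The constant here does not depend on $\kappa$. The corresponding maximizers approximate the upper envelope within $\kappa\rho$.

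Treating the lower envelope in the same way gives $P[DIS(Y)\setminus DIS(Y')]\le C\kappa\rho$. Since $\kappa$ was arbitrary, the claim follows. ■

**Proof of Theorem 7(a) and (b):** Let $\alpha=q/(q+k)$. By (3), the hypotheses of $K$ have an $\epsilon^3$-cover $V$ of size $O(\epsilon^{-3m})$. Let $W\subseteq V$ have majority vote $b$, and put $Y_r=\{c\in W: r/2<d(c,b)\le r\}$.

Every $Y'\subseteq Y_r$ has $P[DIS(Y')]\le r|Y'|$. Lemma 8 therefore gives
$$P\Big[\bigcup_{c\in Y_r}c\Delta b\Big]\le r+P[DIS(Y_r)]\le CMr+o(M^{-k/q}).$$
Take $M=\lceil\kappa r^{-\alpha}\rceil$, and note that $\alpha k/q=1-\alpha$. Since $\kappa>0$ is arbitrary, the left side is $o(r^{1-\alpha})$ as $r\to0$, uniformly in $W$ and $\epsilon$. It is also at most $1$. Summing over $r=2\epsilon,4\epsilon,\dots$, we find that the weight (1) satisfies
$$\int w\,dD\le\sum_r\frac2r\,P\Big[\bigcup_{c\in Y_r}c\Delta b\Big]=o(\epsilon^{-\alpha}).$$

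Thus $V$ is $(N,\epsilon,\epsilon)$-testable for some $N=o(\epsilon^{-\alpha})$, and we may assume $N\ge\epsilon^{-\alpha/2}$. Then $|V|$ is bounded by a fixed power of $N$, and $\epsilon^3\le\epsilon/N^2$ for small $\epsilon$. Lemmas 4 and 2 give (a).

For (b), apply Lemma 2 to the algorithms for all pairs $(K,k)$. ■

### 4.3 Gevrey Smoothness

Here we use binary search to produce a list of only polylogarithmically many candidates, and then test them very close to the boundary.

For a $G^\sigma$ function on a compact box, the Taylor polynomial of degree $l-1$ has error at most $C(C\rho\,l^{\sigma-1})^l$ at distance $\rho$. Take $l=\lceil L\rceil$. For every $B$, every sufficiently small $\kappa>0$, and all small $\epsilon$, we obtain
$$\text{Taylor error}\le\epsilon^B\quad\text{within distance }\kappa L^{1-\sigma}.\tag{4}$$

The first lemma shows that distant boundaries are separated over a large set, provided we look at a polynomially finer resolution.

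**Lemma 9** *Let $A=2+\ln(8n)$. For small $\epsilon$, if $h,h'\in K$ and $d(c(h),c(h'))>2\epsilon$, then*
$$|g(u,h)-g(u,h')|\ge2\epsilon^A$$
*on a subset of some $U_i$ of measure at least $L^{-(n-1)(\sigma-1)}/C$.*

**Proof:** Let $G=g(\cdot,h)-g(\cdot,h')$. Its Gevrey constants are uniform in $h,h'$. By (3), $|G|\ge\epsilon/C$ at some point of some $U_i$. By (4), this point lies in a cube $Q\subset U_i$ of diameter $\kappa L^{1-\sigma}$ on which $G$ is within $\epsilon^A$ of a polynomial $p$ of degree at most $L$.

The Brudnyi–Ganzburg inequality [BG73] states that, for a convex body $Q\subset\mathbb R^{n-1}$ and a subset $E$ of positive measure,
$$\sup_Q|p|\le\big(4(n-1)|Q|/|E|\big)^{\deg p}\sup_E|p|.$$
If $|G|<2\epsilon^A$ on half of $Q$, this gives $\sup_Q|G|\le4(8n)^L\epsilon^A=4\epsilon^2$, a contradiction. ■

**Lemma 10** *For small $\epsilon$, every finite list $V$ from $K$ is $(CL^{(n-1)(\sigma-1)},\epsilon^{A+1},\epsilon)$-testable.*

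**Proof:** In each box, the majority vote $b$ of $W\subseteq V$ has the form $\{y\le\bar g(u)\}$, where $\bar g(u)$ is a median of the values $g(u,h)$. Let $T$ be the union, over the boxes, of the strips $|y-\bar g(u)|\le\epsilon^A$. Then $P[T]\le C\epsilon^A$. Put
$$w=C_1L^{(n-1)(\sigma-1)}\epsilon^{-A}\,\mathbf 1_T.$$
For any fixed $C_1$, this has the required integral, and it has the required supremum once $\epsilon$ is small.

Suppose $c,c'\in W$ and $d(c,c')>2\epsilon$. At each $u$ given by Lemma 9, one of the two graphs is at least $\epsilon^A$ from $\bar g(u)$. Since the density is bounded below,
$$P[T\cap(c\Delta b)]+P[T\cap(c'\Delta b)]\ge\epsilon^AL^{-(n-1)(\sigma-1)}/C.$$
For $C_1$ large, one of $c\Delta b$ and $c'\Delta b$ therefore has weight at least $1$. ■

To produce the list, we decompose the parameter space as in the proof of Sard's theorem. A *chart* consists of closed boxes $Q'\subset\mathbb R^r$ and $Q''\subset\mathbb R^{r'}$ with $r+r'\le m$, points $u_1,\dots,u_r\in U$, and a $G^\sigma$ map $\Phi$ from a neighborhood of $Q'\times Q''$ into $K$, such that
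$$g(u_i,\Phi(z,s))=z_i,\qquad i=1,\dots,r.$$
Either dimension may be zero. The *flat part* of the chart is the set of points $\Phi(z,s)$, with $(z,s)\in Q'\times Q''$, at which
$$\partial_s^\beta\,[g(u,\Phi(z,s))]=0\quad\text{for all }u\in U\text{ and all }\beta\ne0.$$

**Lemma 11** *The interior of $K$ is covered by the flat parts of countably many charts.*

**Proof:** We show by induction on $e\le m$ that the image of any $G^\sigma$ map $\Theta:O\to K$, with $O\subseteq\mathbb R^e$ open, is so covered. The case $e=0$ is immediate. Write $F_u=g(u,\Theta(\cdot))$, and fix a countable dense set $U_0\subset U$.

Let $\xi\in O$, and let $r$ be the dimension of the span of the gradients $\nabla F_u(\xi)$, $u\in U$. Choose $u_1,\dots,u_r\in U_0$ whose gradients form a basis. Together with $e-r$ of the coordinate functions, $F_{u_1},\dots,F_{u_r}$ form a $G^\sigma$ coordinate system $(z,s)$ on a rational ball containing $\xi$. Only countably many coordinate systems arise in this way. By the choice of $r$, we have $\nabla_sF_u(\xi)=0$ for every $u$.

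Suppose that $\partial_s^\beta F_u(\xi)=0$ for all $u\in U_0$ and all $\beta\ne0$. By continuity the same holds for all $u\in U$. Restricting the coordinates to a rational box then gives a chart whose flat part contains $\Theta(\xi)$.

Otherwise, take a nonzero derivative of this form of least order. That order is at least two. Removing one differentiation gives a function $\partial_s^\beta F_u$, with $u\in U_0$, that vanishes at $\xi$ and has nonzero gradient there. By the implicit function theorem, the regular zeros of this function are covered by countably many $G^\sigma$ images of open subsets of $\mathbb R^{e-1}$. There are countably many choices of the coordinate system, $u$ and $\beta$. The induction hypothesis, applied to the compositions of $\Theta$ with these parametrizations, covers all the remaining points. ■

**Proof of Theorem 7(c):** By Lemmas 2 and 11, we may assume that the target parameter is $h^*=\Phi(z^*,s^*)$ and lies in the flat part of a known chart. Let $\gamma=\epsilon^{A+2}$.

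First we estimate $z_i^*=g(u_i,h^*)$. The density is positive, so for any height $y$ in the box, the sequence almost surely contains an example in the box within distance $\gamma$ of $(u_i,y)$. Its label shows either that $z_i^*\ge y-C\gamma$ or that $z_i^*\le y+C\gamma$. Bisection thus finds $\hat z\in Q'$ with $|\hat z-z^*|\le C\gamma$, using $O(L)$ labels.

Next take a $\kappa L^{1-\sigma}$-net of $Q''$, with $\kappa$ given by (4) for $B=A+2$ and the function $g(u,\Phi(z,s))$. Let
$$V=\{c(\Phi(\hat z,s)):\ s\text{ in the net}\},\qquad |V|=O(L^{m(\sigma-1)}).$$
By flatness, all Taylor polynomials of $s\mapsto g(u,\Phi(z^*,s))$ at $s^*$ are constant. So replacing $s^*$ by the nearest net point moves the boundary by at most $\gamma$. Replacing $z^*$ by $\hat z$ then moves it by at most $C\gamma$. By (3), some member of $V$ has error at most $C\gamma$.

Let $N=C(L+L^{q(\sigma-1)})$ and $\eta=\epsilon^{A+1}$. The list is $(N,\eta,\epsilon)$-testable, by (1) if $q=m$ and by Lemma 10 if $q=n-1$. Its size is bounded by a fixed power of $N$, and $C\gamma\le\eta/N^2$ for small $\epsilon$. Lemma 4 completes the proof. ■

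The term $L$ is necessary even for concentric balls. With a uniformly random radius, $t$ labels give success probability $O(2^t\epsilon)$. The averaging principle then applies with $\epsilon_j=2^{-j}$ and $t_j=\lfloor j/2\rfloor$.

Note that the logarithmic rate for $1<\sigma\le1+1/q$ does not come from a finite disagreement coefficient. In the examples of Theorem 5, targets whose paths agree to depth $j-1$ are within $C\epsilon_j$ of each other. Their region of disagreement has probability at least $2b_j\epsilon_j$. Since $b_j\to\infty$, the coefficient is infinite at every $h_\omega$, for every $\sigma>1$.

## 5 Conclusions

Non-degeneracy is essential to Friedman's theorem, even for $C^\infty$ classes. For transversal classes with interior boundaries it can be replaced by Gevrey regularity. In that setting the logarithmic rate extends beyond the analytic classes and ends exactly at $\sigma=1+1/q$.

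Two questions remain. Our upper bounds beyond $C^1$ exclude decision boundaries that meet the edge of the domain, and tangencies there may change the rates. Also, our Gevrey algorithm requests labels far closer than $\epsilon$ to the boundary. It would be interesting to know whether the threshold $1+1/q$ persists when only about $1/\epsilon$ unlabeled examples are available.

## A Lemmas

The following is the usual convolution construction of cutoff functions [Hör83].

**Lemma 12** *For $\sigma>1$ there is a constant $C$ with the following properties. For each $\rho\in(0,1]$, some $\chi:\mathbb R\to[0,1]$ equals $1$ on $[-\rho,\rho]$, vanishes outside $[-2\rho,2\rho]$, and satisfies*
$$|\chi^{(l)}|\le\exp\big(2\sigma\rho^{-1/(\sigma-1)}\big)\,C^l\,l!^\sigma\quad\text{for all }l.$$
*Every closed subset of a Euclidean space is the zero set of a function $\lambda\ge0$ with $|\partial^\beta\lambda|\le C^{|\beta|}\beta!^\sigma$ for all $\beta$.*

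**Proof:** Let $l_0=\lceil\rho^{-1/(\sigma-1)}\rceil$ and $\ell_i=\frac{\sigma-1}{\sigma}\max(i,l_0)^{-\sigma}$, so that $\sum_{i\ge1}\ell_i\le\rho$. Convolve the indicator of $[-3\rho/2,3\rho/2]$ with the uniform densities on centered intervals of lengths $\ell_1,\ell_2,\dots$. Placing one derivative on each of the first $l$ densities gives
$$|\chi^{(l)}|\le\prod_{i\le l}\frac2{\ell_i}\le C^l\,l!^\sigma e^{\sigma l_0},$$
because $l_0^j/j!\le e^{l_0}$ for every $j$. This proves the first claim.

For the second, cover the complement of the closed set by countably many cubes of radius at most $1$ whose doubles avoid the set. Add up the corresponding product cutoffs with sufficiently small positive coefficients. ■

**Proof of Lemma 2:** Independent runs below use disjoint subsequences of the examples. Given a budget $t$, run algorithm $i$ for each $i\le t^{1/4}$. Use the smallest admissible power of two $\epsilon$ with $N_i(\epsilon)\le t/(4i^2)$, and take an arbitrary output if there is none.

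For each pair of outputs at positive distance, label $\lfloor\sqrt t\rfloor$ draws from their symmetric difference. Use these to estimate the fraction of that set on which each output is wrong. The total number of labels is at most $t$. With probability tending to one, all estimates are accurate within $1/8$.

Return an output whose estimated fractions are all at most $5/8$. The best output qualifies. Any qualifying output is wrong on at most $3/4$ of its symmetric difference with the best, so its error is at most three times the best error. Hence, for $c^*\in\mathcal C_i$ and $t$ at least a suitable multiple of $N_i(\epsilon)$, the error is at most $3\epsilon$ with probability at least $2/3$.

Finally, divide the budget among $O(\log(1/\delta))$ independent repetitions. With probability $1-\delta$, more than half of the results have error at most $3\epsilon$. Return the result at the center of the smallest ball containing more than half of the results. This ball has radius at most $6\epsilon$ and contains a good result, so its center has error at most $9\epsilon$. ■

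**Proof of Lemma 4:** Start with $W=V$, and stop with an arbitrary output if $W$ becomes empty. In each round, let $b$ and $w$ be as in Definition 3. Let $Z$ be the set of points at which each label is given by at least $N^{-1/2}|W|$ members of $W$.

1. If $P[Z]\ge\eta/2$, label one draw from $D$ conditioned on $Z$, and delete the members that err on it.
2. Otherwise, label $\lceil BN\rceil$ draws from the density $w/N+1-\int w\,dD/N$ with respect to $D$. If some draw lies outside $Z$ and its label contradicts $b$, delete the members that err on it. If there is no such draw, stop and return a member $c\in W$ with $\int_{c\Delta b}w\,dD<1$, or anything if none exists.

A round of the first kind multiplies $|W|$ by at most $1-N^{-1/2}$, so there are at most $a\sqrt N\ln N+1$ of them. A round of the second kind either stops or multiplies $|W|$ by less than $N^{-1/2}$, so there are at most $2a+1$ of them. Choose $B$ so that $(2a+1)e^{-B/2}\le1/8$. The algorithm then uses $O_a(N)$ labels.

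Let $c^\circ\in V$ have error at most $\eta/N^2$, and suppose first that the labels come from $c^\circ$. Then $c^\circ$ is never deleted. In a round of the second kind we have $\int_Zw\,dD\le1/2$. If $\int_{c^\circ\Delta b}w\,dD\ge1$, each draw lies in $(c^\circ\Delta b)\setminus Z$ with probability at least $1/(2N)$. The algorithm then stops in that round with probability at most $e^{-B/2}$. So, with probability at least $7/8$, it stops in a round where $\int_{c^\circ\Delta b}w\,dD<1$. By testability, its output is then within $2\epsilon$ of $c^\circ$.

Every labeled example is drawn from a density at most $2/\eta$ with respect to $D$. It therefore lies in $c^\circ\Delta c^*$ with probability at most $2/N^2$. The run with the true labels differs from the run just analyzed with probability $O_a(1/N)\le1/8$. Since $\eta/N^2\le\epsilon$, the lemma follows. ■
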